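\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,times,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\KL}{\mathcal{H}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hel}{Hel}

\title{Schr\"odinger bridge problem via one random linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Schr\"odinger potentials can be estimated from samples by a closed formula, with no iteration, optimization or hypothesis class. Given $n$ points from each marginal, we multiply the square roots of the entries of the $n\times n$ kernel matrix by independent complex Gaussian variables and solve one linear system with this matrix. The solution defines a potential on the whole space. For every positive kernel and every data set, the resulting bridge is within expected relative entropy $6s\log(en)/n$ of the exact empirical bridge. Here $s$ is an effective number of states of the kernel, of order at most $T^{-d/2}$ for Brownian motion with horizon $T$ and bounded data. The bound needs no spectral gap or tail assumption and is sharp up to the logarithm. For smooth kernels and compactly supported marginals we also find the limit law of the estimator. Its asymptotic efficiency relative to the fully converged Sinkhorn estimator is always at least $(2+\sqrt2)/4>85\%$ for the potential, and above $91\%$ for the drift.
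\end{abstract}

\section{Introduction}

Let $\mathsf Q$ be the law of a Markov process on $\R^d$ with transition densities $(q_t)_{0<t\le T}$, and let $\rho_0,\rho_T$ be probability measures. The Schr\"odinger bridge $P^\star$ is the process with these endpoint laws that stays nearest to $\mathsf Q$ in relative entropy. It draws its endpoints from a coupling $\pi^\star$ and joins them by a bridge of $\mathsf Q$. Under mild conditions \cite{Leonard},
\begin{equation}\label{eq:coupling}
\pi^\star(dx,dy)=p(x,y)\,\rho_0(dx)\rho_T(dy),\qquad p(x,y)=\frac{q_T(x,y)}{D_{g^\star}(x)\,g^\star(y)},
\end{equation}
where the \emph{transformed potential} $g^\star$ solves $g=\mathcal C[g]$, with
\begin{equation}\label{eq:C}
D_g(x)=\int\frac{q_T(x,z)}{g(z)}\,\rho_T(dz),\qquad
\mathcal C[g](y)=\int\frac{q_T(x,y)}{D_g(x)}\,\rho_0(dx).
\end{equation}

Suppose that we only observe $X_1,\dots,X_n\sim\rho_0$ and $Y_1,\dots,Y_n\sim\rho_T$. The usual estimator iterates the empirical version of $\mathcal C$. This is Sinkhorn's algorithm, and the number of steps it needs can grow without bound as $T\to0$. Belomestny, Naumov, Puchkin and Suchkov \cite{BNPS} point out that the optimization error then becomes entangled with the statistical error. They propose to learn a continuous $g$ by minimizing the empirical fixed-point residual over a function class. Their guarantee concerns an exact minimizer of an objective that is in general nonconvex, and it controls the residual. They leave open the distance to $g^\star$ and the case of heavier tails.

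In this paper we show that the nonlinear equation need not be solved at all. Let $\xi_{ij}$, $1\le i\le n$, $0\le j\le n$, be independent standard complex Gaussian variables, independent of the data. Solve the linear system
\begin{equation}\label{eq:system}
\sum_{j=1}^n\sqrt{q_T(X_i,Y_j)}\;\xi_{ij}\,w_j=\xi_{i0},\qquad i=1,\dots,n,
\end{equation}
and put
\begin{equation}\label{eq:estimator}
\widehat g(y)=\frac1n\sum_{i=1}^n\frac{q_T(X_i,y)}{1+\sum_{j=1}^n q_T(X_i,Y_j)\,|w_j|^2}.
\end{equation}
This is the whole procedure. It has no tuning parameter, initialization or stopping rule.

\paragraph{Contributions} We prove the following about $\widehat g$.
\begin{itemize}[noitemsep]
\item For every positive kernel and every data set, the bridge generated by $\widehat g$ is within expected relative entropy $6s\log(en)/n$ of the exact empirical bridge (Theorem~\ref{thm:main}). The kernel enters only through an effective number of states $s$. The same bound holds for the empirical fixed-point residual.
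\item For Brownian motion on a cube in dimension $d\ge5$, this error is, up to logarithms, the square of the minimax statistical error at small $T$. One linear system therefore suffices to attain the minimax rate jointly in $n$ and $T$ (Corollary~\ref{cor:minimax}).
\item For smooth kernels and compact supports, $\sqrt n\log(\widehat g/g^\star)$ is asymptotically Gaussian modulo constants. Its covariance is explicit in terms of the derivative of $\mathcal C$ at $g^\star$. It exceeds the covariance of the converged Sinkhorn estimator by a factor of at most $4-2\sqrt2<1.18$, whatever the kernel, the marginals and the dimension (Theorem~\ref{thm:clt}).
\end{itemize}

\subsection{Related work}

\paragraph{Estimation from samples}
Much is known about the exact solution of the empirical problem. Rigollet and Stromme \cite{RS} prove parametric rates. Stromme \cite{Stromme} and Pooladian and Niles-Weed \cite{PNW} obtain bounds governed by intrinsic dimension, and Belomestny \cite{Bel} obtains uniform bounds for the potentials. Central limit theorems are proved in \cite{GLN,GKRS}. Leung, Okada and Wong \cite{LOW} determine the minimax rate jointly in sample size and regularization. Harchaoui, Liu and Pal \cite{HLP} analyze an explicit estimator, which is a sum over all $n!$ permutations. To our knowledge, \eqref{eq:estimator} is the first estimator for general marginals that has such guarantees and is given by a formula of polynomial cost.

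\paragraph{Solving the empirical system}
The empirical problem is matrix scaling. Besides Sinkhorn's algorithm \cite{Cuturi}, there are strongly polynomial methods \cite{LSW} and second-order methods \cite{ALOW,CMTV}, all iterative. We claim no improvement in worst-case running time. Gaussian elimination solves \eqref{eq:system} in $O(n^3)$ arithmetic operations for every $T$.

\paragraph{Random matrices and scaling}
Random determinants were used to estimate permanents by Barvinok \cite{Barvinok}, and matrix inversion to find matchings by Mulmuley, Vazirani and Vazirani \cite{MVV}. It is also known that the Dyson equation of a random matrix with a variance profile turns into the scaling equations of that profile as the spectral parameter tends to zero \cite{AEK,CHNR,KR}. This fact motivated \eqref{eq:system}. Closest in spirit are \cite{LK,LSPLK}, where the diagonal of the resolvent of a noisy data matrix is used to equalize its unknown noise variances. Our matrix is inverted without regularization, and its variances may differ by arbitrarily large factors. We therefore use no resolvent estimates and compute the law of the solution exactly.

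\paragraph{Notations}
We write $\KL(\cdot\|\cdot)$ for relative entropy, $\mu(h)=\int h\,d\mu$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\rho_T)$. The empirical measures are $\widehat\rho_0$ and $\widehat\rho_T$. A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$. The symbol $\E_\xi$ denotes expectation over $(\xi_{ij})$ with the data fixed, and $\per$ denotes the permanent.

\section{Estimator based on a random linear system}

Put $K_{ij}=q_T(X_i,Y_j)$ and suppose that these numbers are positive. The matrix $G=(\sqrt{K_{ij}}\,\xi_{ij})_{i,j=1}^n$ is then invertible almost surely, so $\widehat g$ is well defined.

Any positive function $g$ defines a probability on pairs of sample points,
\[
\pi^g_{ij}=\frac1n\,\frac{K_{ij}/g(Y_j)}{\sum_kK_{ik}/g(Y_k)} .
\]
Let $P^g$ be the corresponding mixture of bridges of $\mathsf Q$. For a Brownian reference, $P^g$ is the diffusion started from $\widehat\rho_0$ with drift
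\begin{equation}\label{eq:drift}
\nabla_x\log\sum_j\frac{q_{T-t}(x,Y_j)}{g(Y_j)},
\end{equation}
which is the sampler of \cite{PNW,BNPS}.

Let $\widehat{\mathcal C}$ be the operator \eqref{eq:C} for $\widehat\rho_0,\widehat\rho_T$. By Sinkhorn's theorem it has a fixed point $\bar g$, unique up to a factor. Then $\bar P=P^{\bar g}$ is the exact empirical bridge, and $\bar U=n\pi^{\bar g}$ is the doubly stochastic scaling of $K$.

The $j$th column of $\pi^g$ has mass $\widehat{\mathcal C}[g](Y_j)/(ng(Y_j))$. Consider the empirical risk of \cite{BNPS}, without clipping and with the scale-invariant loss $\ell(u,v)=v/u-1-\log(v/u)$. It is the relative entropy between the column marginals of $\pi^{\bar g}$ and $\pi^g$. Hence
\begin{equation}\label{eq:risk}
\widehat{\mathcal R}(g):=\frac1n\sum_j\ell\bigl(g(Y_j),\widehat{\mathcal C}[g](Y_j)\bigr)\le\KL(\bar P\|P^g).
\end{equation}

Finally, define the \emph{effective number of states}
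\begin{equation}\label{eq:s}
s=s(K)=\sup_{a\in(0,\infty)^n}\ \sum_i\max_jV_{ij}(a),\qquad
V_{ij}(a)=\frac{a_iK_{ij}}{\sum_ka_kK_{kj}} .
\end{equation}
It measures how many starting points can be told apart by looking at the endpoint. Clearly $1\le s\le n$.

\section{Main results}

Each result below uses one of the following assumptions.
\begin{itemize}[noitemsep,leftmargin=5em]
\item[(Q)] $0<q_T(x,y)<\infty$ for all $x,y$.
\item[(Q$_{\rm Gauss}$)] $q_t(x,y)=(2\pi t)^{-d/2}\exp(-\|x-y\|^2/(2t))$.
\item[(S)] $q_T$ is positive and infinitely differentiable, and $\rho_0,\rho_T$ are supported in a closed cube $B$.
\end{itemize}

In the first theorem the data are arbitrary. Points may be repeated, so samples of different sizes are covered by repeating them up to a common multiple, which does not change $s$.

\begin{theorem}\label{thm:main}
Assume \emph{(Q)}. For all $n\ge1$ and all points $X_1,\dots,X_n,Y_1,\dots,Y_n$,
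\[
\E_\xi\,\KL(\bar P\|P^{\widehat g})\le\frac{6s\log(en)}{n}.
\]
For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\KL(\bar P\|P^{\widehat g})\le\frac{6s\log(9n/\varepsilon)}{n}.
\]
The same bounds hold for $\widehat{\mathcal R}(\widehat g)$.
\end{theorem}

\begin{proof}[Sketch of proof]
The full proof is in Appendices~\ref{app:law} and~\ref{app:main}.

\emph{Step 1.} We compute the density of $\tau=(\log|w_j|^2)_j$. It is a sum over permutations, and each term contains a factor $e^{-\Delta(\tau)}$ with $\Delta\ge n\KL(\bar P\|P^{\widehat g})$. Thus the linear system samples from a Gibbs-type measure that penalizes the error at inverse temperature $n$.

\emph{Step 2.} What remains of each term is a monomial of $\per\bar U$ times a function of $\tau$. We bound this function by the Jacobian of an injective map into a simplex of volume at most $e^n$. An inequality for spanning forests shows that this typically costs only a factor $n^{O(s)}$, however small the spectral gap is.

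\emph{Step 3.} A Bregman-type inequality gives $\per\bar U\le e^{-n}(en/s)^s$. The factors $e^{n}$ and $e^{-n}$ cancel, leaving $\Delta=O(s\log n)$.
\end{proof}

The next statement, proved in Appendix~\ref{app:main}, bounds $s$.

\begin{proposition}\label{prop:s}
\emph{(a)} Assume \emph{(Q$_{\rm Gauss}$)}. If all but $n_0$ of the $X_i$ lie in a ball of radius $R_0>0$, and all but $n_1$ of the $Y_j$ lie in a ball of radius $R_1>0$, then
\[
s\le2\,(1+4R_0R_1/T)^{d/2}+n_0+n_1 .
\]
\emph{(b)} Assume \emph{(Q)}. Suppose that the rows, or the columns, of $K$ can be split into $m$ groups such that any two in the same group agree entrywise within a factor $\Lambda$. Then $s\le\Lambda^2m$.
\end{proposition}

\subsection{Minimax rate}

From now on the two samples are independent and i.i.d. For an estimator $\widetilde p$ of the density $p$ in \eqref{eq:coupling}, let
\[
\Hel^2(\widetilde p,p)=\int(\sqrt{\widetilde p}-\sqrt p)^2\,d(\rho_0\otimes\rho_T).
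\]
Following \cite{LOW}, we estimate $p(x,y)$ by appending $X_{n+1}=x$ and $Y_{n+1}=y$ to the samples. Set
\[
\bar p(x,y)=(n+1)^2\pi^{\bar g}_{n+1,n+1},\qquad \widehat p(x,y)=(n+1)^2\pi^{\widehat g}_{n+1,n+1},
\]
both computed from the enlarged samples.

Assume (Q$_{\rm Gauss}$), $d\ge5$, $n\ge2$, $0<T\le1/2$, and let the marginals be supported in $[0,1]^d$. Theorem~1.3 of \cite{LOW} states that $\E\Hel^2(\bar p,p)\le C_d(nT^{d/2})^{-1/2}$. It also states that, for $T\le c_d/\log n$, the minimax risk is $1\wedge(nT^{d/2})^{-1/2}$ up to powers of $\log n$.

\begin{corollary}\label{cor:minimax}
In this setting,
\[
\E\Hel^2(\widehat p,p)\le2\wedge C_d'\left(\frac1{\sqrt{nT^{d/2}}}+\frac{\log n}{nT^{d/2}}\right).
\]
Hence $\widehat p$ is minimax optimal up to logarithmic factors for $T\le c_d/\log n$.
\end{corollary}

\begin{proof}
If $(x,y)\sim\rho_0\otimes\rho_T$, the joint law of the two matrices is invariant under permutations of rows and of columns. So $\E\widehat p=1$, which gives the bound $2$, and
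\[
\E\Hel^2(\widehat p,\bar p)=\E\sum_{i,j}\Bigl(\sqrt{\pi^{\widehat g}_{ij}}-\sqrt{\pi^{\bar g}_{ij}}\Bigr)^2\le\E\,\KL(\pi^{\bar g}\|\pi^{\widehat g}).
\]
Apply Theorem~\ref{thm:main}, Proposition~\ref{prop:s}(a) and the triangle inequality.
\end{proof}

\subsection{Limit law and efficiency}

Under (S), $g^\star$ exists and is unique up to a factor (see, e.g., \cite{CGP}). By \eqref{eq:C} it is smooth and positive on $B$. The derivative of $\eta\mapsto\log(\mathcal C[g^\star e^\eta]/g^\star)$ at zero is the Markov operator
\[
Sh(y)=\int k(z,y)h(z)\,\rho_T(dz),\qquad k(z,y)=\int p(x,z)p(x,y)\,\rho_0(dx).
\]
Let $1>\lambda_1\ge\lambda_2\ge\dots\ge0$ be its eigenvalues on the space $L_0^2(\rho_T)$ of centered functions. Put $\Pi h=h-\rho_T(h)$.

\begin{theorem}\label{thm:clt}
Assume \emph{(S)} and let $m\ge0$ be an integer. The following hold as $n\to\infty$.
\begin{enumerate}[label=\emph{(\roman*)}]
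\item In distribution in $C^m(B)\times C^m(B)$,
\[
\Bigl(\sqrt n\,\Pi\log\frac{\bar g}{g^\star},\ \sqrt n\,\Pi\log\frac{\widehat g}{g^\star}\Bigr)\to(Z,\ Z+Z'),
\]
where $Z$ and $Z'$ are independent centered Gaussian fields. Their covariance operators on $L^2_0(\rho_T)$ are $S(I+S)(I-S)^{-2}$ and $S^2(I-S)^{-1}$.
\item For every continuous linear functional $L$ on $C^m(B)$,
\[
\Var L(Z+Z')\le(4-2\sqrt2)\Var L(Z).
\]
The constant cannot be improved.
\item Let $f_0>0$ and $f_1$ be smooth. Put $\vartheta(g)=\widehat\rho_T(f_1/g)/\widehat\rho_T(f_0/g)$ and $\vartheta^\star=\rho_T(f_1/g^\star)/\rho_T(f_0/g^\star)$. Then $\sqrt n(\vartheta(\widehat g)-\vartheta^\star)$ and $\sqrt n(\vartheta(\bar g)-\vartheta^\star)$ have centered normal limits. The variance of the first limit is at most $(5\sqrt5-9)/2<1.091$ times that of the second.
\item $n\,\KL(\bar P\|P^{\widehat g})\to\frac12\sum_{l\ge1}\lambda_l^2N_l^2$ in distribution, where the $N_l$ are independent standard normal variables.
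\end{enumerate}
\end{theorem}

The convergence of the first coordinate in (i) is the known limit theorem for Sinkhorn potentials \cite{GLN,GKRS}. Part (iii) covers each coordinate of the drift \eqref{eq:drift} at any $x$ and any $t<T$.

\begin{proof}[Sketch of proof]
The full proof is in Appendix~\ref{app:clt}. Up to an error of order $1/n$, the function $\widehat g$ is the exact potential for a randomly reweighted target sample. Integration by parts against the density of $\tau$ shows that the weights fluctuate with covariance $I-S$. The linearized equation amplifies noise by $(I-S)^{-1}$, so the added noise is weakest in the directions where the problem is worst conditioned. Along an eigenfunction with eigenvalue $\lambda$, the ratio of the added variance to the sampling variance is $\lambda(1-\lambda)/(1+\lambda)\le3-2\sqrt2$.
\end{proof}

\section{Examples}

Throughout this section the kernel is Gaussian.

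\paragraph{Light and heavy tails}
Fix $T$. If $\rho_0$ has compact support and $\rho_T$ is sub-Gaussian, as in \cite{BNPS}, take $R_1$ to be a large multiple of $\sqrt{\log n}$ in Proposition~\ref{prop:s}(a). This gives
\[
\E\,\widehat{\mathcal R}(\widehat g)\le\E\,\KL(\bar P\|P^{\widehat g})=O\bigl((\log n)^{1+d/4}/n\bigr).
\]
If the marginals only have a moment of some order $r>0$, the choice $R_0=R_1=n^{1/(d+r)}$ gives $O(n^{-r/(d+r)}\log n)$.

\paragraph{Finitely supported target}
If the $Y_j$ take $m$ values, then $s\le m$ by Proposition~\ref{prop:s}(b). The expected error is at most $6m\log(en)/n$, for every source sample and uniformly in $T$.

For comparison, let $d=1$ and let $T$ be small. Let one third of the $X_i$ and two thirds of the $Y_j$ equal $0$, and let the rest equal $1$. Started from a constant, Sinkhorn's iteration multiplies $g(0)/g(1)$ by about $1/4$ per step while this ratio exceeds $e^{-1/(4T)}$. During that time almost no mass moves, so it needs at least of order $1/T$ steps.

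\paragraph{Sharpness}
Let $E$ be a ball of radius $R\ge\sqrt T$, and let $\rho_0=\rho_T$ be the marginals of $\pi^\star=\kappa\,q_T\mathbf 1_{E\times E}\,dx\,dy$, where $\kappa$ is a normalizing constant. Their densities are at most $\kappa$. Hence
\[
1+\sum_l\lambda_l^2=\int k^2\,d\rho_T^{\otimes2}\ge\int_{E^4}q_T(x,y)q_T(x,y')q_T(x',y)q_T(x',y')\ge c_d(R^2/T)^{d/2}.
\]
By Theorem~\ref{thm:clt}(iv) and Fatou's lemma,
\[
\liminf_{n\to\infty} n\,\E\,\KL(\bar P\|P^{\widehat g})\ge\tfrac12\bigl(c_d(R^2/T)^{d/2}-1\bigr).
\]
In view of Proposition~\ref{prop:s}(a), the rate $s/n$ in Theorem~\ref{thm:main} is sharp up to the logarithm.

\section{Conclusion}

One $n\times n$ random linear system solves the empirical Schr\"odinger problem to within $O(s\log n/n)$ for every positive kernel. In the smooth compact case it loses less than $15\%$ of the efficiency of the exact solution. Our results concern exact arithmetic. We have run no numerical experiments, and the floating-point behavior of \eqref{eq:system} at small $T$ remains to be studied. We also do not know whether the logarithm in Theorem~\ref{thm:main} can be removed, or whether $s$ can be replaced by a quantity that depends only on the spread of the optimal coupling.

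\appendix

\section{The law of the solution}\label{app:law}

Fix the data. The following are smooth functions of $\tau=(\log|w_j|^2)_j\in\R^n$:
\[
b_j=e^{\tau_j},\quad a_i=\frac1{1+\sum_jK_{ij}b_j},\quad U_{ij}=a_iK_{ij}b_j,\quad c_j=\sum_iU_{ij},\quad V_{ij}=\frac{U_{ij}}{c_j}.
\]
Here $V=V(a)$ in the notation of \eqref{eq:s}. Moreover,
\begin{equation}\label{eq:basic}
\sum_jU_{ij}=1-a_i,\qquad\sum_jc_j=n-\sum_ia_i,\qquad c_j=nb_j\widehat g(Y_j),\qquad\frac{\partial\log a_i}{\partial\tau_k}=-U_{ik}.
\end{equation}
For a permutation $\sigma$ of $\{1,\dots,n\}$, put $M^\sigma_{jk}=U_{\sigma(j)k}$.

We extend any substochastic matrix $M$ by the column $M_{j0}=1-\sum_{k\ge1}M_{jk}$. Determinants and inverses always refer to the $n\times n$ part. Call $\phi:\{1,\dots,n\}\to\{0,\dots,n\}$ \emph{acyclic} if its iterates lead every point to $0$. The matrix-tree theorem \cite{CK} states that, for any weights $\Gamma_{jk}$ with $1\le j\le n$ and $0\le k\le n$,
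\begin{equation}\label{eq:tree}
\det\Bigl(\delta_{jk}\sum_{l\ge0}\Gamma_{jl}-\Gamma_{jk}\Bigr)_{j,k=1}^n=\sum_{\phi\text{ acyclic}}\prod_j\Gamma_{j\phi(j)} .
\end{equation}
In particular $\det(I-M^\sigma)>0$.

\begin{lemma}\label{lem:density}
The vector $\tau$ has Lebesgue density $f=\sum_\sigma f_\sigma$, where
\[
f_\sigma=\det(I-M^\sigma)\prod_jM^\sigma_{jj}.
\]
\end{lemma}

\begin{proof}
Given $G$, the solution of \eqref{eq:system} has density $\pi^{-n}|\det G|^2e^{-\|Gw\|^2}$ on $\C^n$. We compute the expectation of this expression at a fixed $w$ with nonzero entries.

For row $i$, the variable $z=(Gw)_i$ is complex Gaussian with variance $v=\sum_jK_{ij}b_j$. Therefore $\E e^{-|z|^2}=a_i$ and $\E|z|^2e^{-|z|^2}=va_i^2$. Write $G_{ij}=K_{ij}\bar w_jz/v+G'_{ij}$. The centered Gaussian vector $(G'_{ij})_j$ is independent of $z$, and
\[
\E\,G'_{ij}\overline{G'_{ik}}=K_{ij}\delta_{jk}-K_{ij}K_{ik}\bar w_jw_k/v .
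\]
Since $(1-a_i)/v=a_i$, we obtain
\[
\E\bigl[G_{ij}\overline{G_{ik}}\,e^{-|z|^2}\bigr]=a_iK_{ij}\bigl(\delta_{jk}-a_iK_{ik}\bar w_jw_k\bigr)
=a_iK_{ij}\bigl(\delta_{jk}-\bar w_jU_{ik}/\bar w_k\bigr).
\]
Expanding one of the two determinants gives
\[
|\det G|^2=\sum_\sigma\det\bigl(G_{\sigma(j)j}\overline{G_{\sigma(j)k}}\bigr)_{j,k}.
\]
Each matrix on the right has independent rows, and $e^{-\|Gw\|^2}$ factorizes over rows. By multilinearity and conjugation with $\diag(\bar w)$, the density of $w$ equals
\[
\pi^{-n}\sum_\sigma\det(I-M^\sigma)\prod_ja_{\sigma(j)}K_{\sigma(j)j}.
\]
It does not depend on the phases. Integrating them out turns the area element in $w_j$ into $\pi b_j\,d\tau_j$.
\end{proof}

\begin{lemma}\label{lem:cmin}
For every $j$ and $\varepsilon\in(0,1]$, we have $\PP(c_j\le\varepsilon)\le e^2\varepsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:tree} and $M^\sigma_{k0}=a_{\sigma(k)}$, the density $f$ is $\prod_ia_i^2\prod_kb_k$ times a polynomial in $b$ with nonnegative coefficients. Replacing $b_j$ by $b_j/\varepsilon$ multiplies $1/a_i$ by at most $1+U_{ij}/\varepsilon$. Hence, with $\mathbf e_j$ the $j$th coordinate vector,
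\[
f\bigl(\tau+\log(1/\varepsilon)\,\mathbf e_j\bigr)\ge\varepsilon^{-1}e^{-2c_j(\tau)/\varepsilon}f(\tau).
\]
Integrate over $\{\tau:c_j(\tau)\le\varepsilon\}$. The integral of the left side is at most one.
\end{proof}

\section{The finite-sample bound}\label{app:main}

\subsection{Two matrix inequalities}

The first inequality follows from Radhakrishnan's entropy argument \cite{Rad}, in the weighted form used in \cite{AR}.

\begin{lemma}\label{lem:per}
If $\bar U$ is positive and doubly stochastic with $\sum_i\max_j\bar U_{ij}\le s\le n$, then $\per\bar U\le e^{-n}(en/s)^s$.
\end{lemma}

\begin{proof}
Draw a permutation $\sigma$ with probability $\prod_i\bar U_{i\sigma(i)}/\per\bar U$. Fix a linear order $\preceq$ of the rows, and put $\Sigma_i=\sum_{k\succeq i}\bar U_{i\sigma(k)}$. Then $\prod_i(\bar U_{i\sigma(i)}/\Sigma_i)$ is also a probability on permutations: each row in turn picks one of the free columns. Nonnegativity of relative entropy gives $\log\per\bar U\le\sum_i\E\log\Sigma_i$.

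Now order the rows by decreasing independent uniform labels in $[0,1]$. Given $\sigma$ and the label $x$ of row $i$, the mean of $\Sigma_i$ is $x+(1-x)\bar U_{i\sigma(i)}$. Put $\theta=s/n$. Two applications of Jensen's inequality yield
\[
\log\per\bar U\le n\int_0^1\log\bigl(x+(1-x)\theta\bigr)dx=-n+s\,\frac{\log(1/\theta)}{1-\theta}\le-n+s\log\frac e\theta .
\]
The fraction is read as $1$ when $\theta=1$.
\end{proof}

The second inequality takes the place of a spectral gap assumption.

\begin{lemma}\label{lem:forest}
Let $W$ and $M$ be substochastic. Suppose that $c_jW_{jk}=c_kW_{kj}$ for positive numbers $c_j$ with $\sum_jc_j\le n$, and put $c_{\min}=\min_jc_j$. Then for every $\delta>0$,
\[
\det\bigl(I-W+\delta(I-M)\bigr)\ge\det(I-M)\,\det\Bigl(I-W+\frac{\delta c_{\min}}nI\Bigr).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:tree} to $\Gamma=W+\delta M$ and expand the products. In each term, the edges that carry a factor from $W$ form an undirected spanning forest $\mathcal F$ on $\{0,\dots,n\}$. Let $E_1,\dots,E_m$, with $m=m(\mathcal F)$, be its components not containing $0$. Each $E_l$ has exactly one vertex $r_l$ whose outgoing edge carries a factor from $\delta M$. The edges of $\mathcal F$ point towards the $r_l$ or towards $0$.

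By reversibility, the product of the factors from $W$ equals $\omega(\mathcal F)\prod_lc_{r_l}$, where
\[
\omega(\mathcal F)=\prod_{\{j,k\}\in\mathcal F,\ j>k}c_jW_{jk}\Big/\prod_{j=1}^nc_j
\]
does not depend on the roots. Let $\psi(1),\dots,\psi(n)$ be independent, with $\psi(j)$ distributed as $(M_{jk})_{k\ge0}$. The left side of the claim is then
\begin{equation}\label{eq:forest}
\sum_{\mathcal F}\omega(\mathcal F)\,\delta^m\sum_{r\in E_1\times\dots\times E_m}\PP(\mathcal A_{\mathcal F,r})\prod_lc_{r_l}.
\end{equation}
Here $\mathcal A_{\mathcal F,r}$ is the event that the edges $r_l\to\psi(r_l)$ complete the oriented forest to an acyclic map.

By \eqref{eq:tree}, $\psi$ is acyclic with probability $\det(I-M)$. On this event, choose $r_l$ to be a vertex of $E_l$ that reaches $0$ in the fewest steps of $\psi$. Then $\psi(r_l)$ lies in a component whose minimal number of steps is strictly smaller, so $\mathcal A_{\mathcal F,r}$ occurs. The inner sum in \eqref{eq:forest} is therefore at least $c_{\min}^m\det(I-M)$.

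Finally, apply \eqref{eq:forest} with $M=0$, so that $\psi\equiv0$, and with $\delta'=\delta c_{\min}/n$ in place of $\delta$. The inner sum is now at most $n^m$. Thus $\det(I-W+\delta'I)\le\sum_{\mathcal F}\omega(\mathcal F)(\delta c_{\min})^m$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1} Put $\Delta=\sum_{i,j}\bar U_{ij}\log(\bar U_{ij}/V_{ij})$. We have $n\pi^{\widehat g}_{ij}=V_{ij}/\sum_kV_{ik}$, and the row sums of $V$ have average one. By Jensen's inequality,
\begin{equation}\label{eq:Delta}
n\,\KL(\bar P\|P^{\widehat g})=\Delta+\sum_i\log\sum_kV_{ik}\le\Delta .
\end{equation}
Both $\bar U$ and $V$ are diagonal scalings of $K$, so $\log(\bar U_{ij}/V_{ij})=x_i+y_j$ for some vectors $x,y$. Since $\bar U$ is doubly stochastic, $\Delta=\sum_ix_i+\sum_jy_j$. Hence, for every $\sigma$,
\begin{equation}\label{eq:gibbs}
f_\sigma=e^{-\Delta}\det(I-M^\sigma)\prod_jc_j\,\prod_j\bar U_{\sigma(j)j}.
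\end{equation}
Enlarge the probability space so that $(\sigma,\tau)$ has joint density $f_\sigma(\tau)$. Put $u_j=\log M^\sigma_{jj}<0$ and $|u|=\sum_j|u_j|$.

\paragraph{Step 2} Fix $\sigma$ and let $W=V^\top U$. By \eqref{eq:basic}, the Jacobian matrices of $u$ and $\log c$ with respect to $\tau$ are $I-M^\sigma$ and $I-W$. Both $M^\sigma$ and $W$ are nonnegative with row sums below one. Define
\[
F_j=c_je^{u_j/n}.
\]
The Jacobian matrices of $u$ and of $\log F$ are strictly diagonally dominant with positive diagonal, and so are their averages along any segment. These averages are nonsingular, so $u$ and $F$ are injective on $\R^n$.

Changing variables from $\tau$ to $u$ for each $\sigma$ gives
\begin{equation}\label{eq:u}
\E\,e^{|u|/2}\le n!\int_{(-\infty,0)^n}e^{-|u|/2}du\le(2n)^n .
\end{equation}

The matrix $W=\diag(c)^{-1}U^\top U$ is reversible with respect to $c$, and its eigenvalues lie in $[0,1]$. Also
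\[
\tr W=\sum_{i,j}V_{ij}U_{ij}\le\sum_i\max_jV_{ij}\le s .
\]
For $\delta\in(0,1]$ and $\lambda\in[0,1]$ we have $1-\lambda+\delta\ge(1-\lambda)+\lambda\delta\ge\delta^\lambda$. Thus $\det(I-W+\delta I)\ge\delta^s$. Since $c_{\min}\le1$, Lemma~\ref{lem:forest} gives
\[
\det\frac{\partial F}{\partial\tau}
=\det\Bigl(I-W+\frac{I-M^\sigma}n\Bigr)\prod_jF_j
\ge\Bigl(\frac{c_{\min}}{n^2}\Bigr)^se^{-|u|/n}\det(I-M^\sigma)\prod_jc_j .
\]
The image of $F$ lies in the simplex $\{F\ge0:\sum_jF_j\le n\}$. So the integral of the right side over $\R^n$ is at most $n^n/n!\le e^n$.

\paragraph{Step 3} Let
\[
\Xi=\Delta-|u|/n-s\log(n^2/c_{\min}).
\]
By \eqref{eq:gibbs} and Step 2, $\E e^\Xi\le e^n\per\bar U$. The matrix $\bar U$ has the form $V(a)$ for some $a$, so Lemma~\ref{lem:per} applies and
\begin{equation}\label{eq:Xi}
\E e^\Xi\le(en/s)^s\le(en)^s .
\end{equation}
Lemma~\ref{lem:cmin} gives $\PP(\log(1/c_{\min})\ge x)\le ne^{2-x}$ for $x\ge0$. Hence $\E\log(1/c_{\min})\le3+\log n$. Applying Jensen's inequality to \eqref{eq:u} and \eqref{eq:Xi}, we obtain
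\[
\E\Delta\le s\log(en)+2\log(2n)+3s\log(en)\le6s\log(en).
\]

For the tail bound, put $x=\log(3/\varepsilon)$. Each of the inequalities
\[
\Xi\le s\log(en)+x,\qquad|u|/n\le2\log(2n)+2x,\qquad\log(1/c_{\min})\le2+\log n+x
\]
fails with probability at most $\varepsilon/3$. Together they give $\Delta\le6s\log(en)+4sx\le6s\log(9n/\varepsilon)$. The theorem follows from \eqref{eq:Delta} and \eqref{eq:risk}.\qed

\subsection{Proof of Proposition~\ref{prop:s}}

(a) An exceptional row or column contributes at most one to $\sum_i\max_jV_{ij}$. Deleting rows only increases the remaining entries of $V(a)$. So it suffices to treat $n_0=n_1=0$, with $K$ possibly rectangular.

Let $\theta=R_0/(R_0+R_1)$ and $m_{ij}=(1-\theta)X_i+\theta Y_j$. Let $\varphi$ be the $N(0,\theta(1-\theta)TI)$ density. The Brownian bridge identity
\[
K_{ij}\,\varphi(z-m_{ij})=q_{\theta T}(X_i,z)\,q_{(1-\theta)T}(z,Y_j)
\]
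gives
\[
V_{ij}\,\varphi(z-m_{ij})=\chi_i(z)\sum_kV_{kj}\,\varphi(z-m_{kj}),\qquad
\chi_i(z)=\frac{a_iq_{\theta T}(X_i,z)}{\sum_ka_kq_{\theta T}(X_k,z)} .
\]
Put $\varphi^*(z)=\max_{k,l}\varphi(z-m_{kl})$. Integrating in $z$ gives $V_{ij}\le\int\chi_i\varphi^*$ for every $j$. Since $\sum_i\chi_i=1$, we get $s\le\int\varphi^*$.

The points $m_{kl}$ lie in a ball whose radius is $\varrho=2\sqrt{R_0R_1/T}$ standard deviations of $\varphi$. By the Cauchy--Schwarz inequality, $\|z\|^2\le(1+\varrho^2)\bigl((\|z\|-\varrho)_+^2+1\bigr)$. Hence
\[
s\le(2\pi)^{-d/2}\int e^{-(\|z\|-\varrho)_+^2/2}dz\le\sqrt e\,(1+\varrho^2)^{d/2}.
\]

(b) If row $i$ belongs to a group $E$, then $V_{ij}\le\Lambda a_i/\sum_{k\in E}a_k$ for all $j$. If columns $j$ and $j'$ belong to the same group, then $V_{ij}\le\Lambda^2V_{ij'}$ for all $i$. In either case each group contributes at most $\Lambda^2$.\qed

\section{The limit law}\label{app:clt}

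Assume (S). Multiplying $q_T$ by a constant leaves $a$, $U$ and $c$ unchanged and multiplies $\widehat g$ by that constant. So we may assume $1\le q_T\le\Lambda$ on $B\times B$. Define
\[
\nu=\frac1n\sum_jc_j\delta_{Y_j},\qquad\zeta=\sqrt n(\nu-\widehat\rho_T),\qquad
\omega_0=\sqrt n(\widehat\rho_0-\rho_0),\qquad\omega_T=\sqrt n(\widehat\rho_T-\rho_T).
\]

\subsection{Integration by parts}

\begin{lemma}\label{lem:stein}
Let $h$ be a bounded real function. Put $h_j=h(Y_j)$ and
\[
v_n=\nu(h^2)-\frac1n\sum_i\Bigl(\sum_jU_{ij}h_j\Bigr)^2\in[0,\|h\|_\infty^2].
\]
There is a random variable $r$ with $|r|\le4\Lambda^4\|h\|_\infty$ such that, for every $C^1$ function $\Phi$,
\begin{equation}\label{eq:stein}
\E_\xi\bigl[\zeta(h)\Phi(\zeta(h))\bigr]=\E_\xi\bigl[v_n\Phi'(\zeta(h))\bigr]+n^{-1/2}\,\E_\xi\bigl[r\,\Phi(\zeta(h))\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $\partial=\sum_jh_j\,\partial/\partial\tau_j$. By \eqref{eq:basic},
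\[
\partial\zeta(h)=\sqrt n\,v_n,\qquad\partial\log\prod_jM^\sigma_{jj}=\sum_jh_j(1-c_j)=-\sqrt n\,\zeta(h).
\]
By Lemma~\ref{lem:density}, $\partial\log f=-\sqrt n\,\zeta(h)+r$, where $r$ is a convex combination of the numbers $\partial\log\det(I-M^\sigma)$. We now bound these numbers.

Fix $\sigma$ and write $M=M^\sigma$. Put $h_0=0$, $b_0=1$ and $\beta_k=b_k/\sum_{l\ge0}b_l$. For $0\le k\le n$,
\[
\beta_k/\Lambda\le M_{jk}\le\Lambda\beta_k,\qquad\partial M_{jk}=M_{jk}\Bigl(h_k-\sum_lM_{jl}h_l\Bigr).
\]
Let $H=(I-M)^{-1}$, which has nonnegative entries. Put $H_{0j}=0$ and $m_j=\min_{k\ge1}H_{kj}$. Since $\sum_{k\ge0}\partial M_{jk}=0$,
\[
|\partial\log\det(I-M)|=\Bigl|\sum_{j\ge1}\sum_{k\ge0}\partial M_{jk}\,(H_{kj}-m_j)\Bigr|
\le2\Lambda\|h\|_\infty\sum_{j\ge1}\sum_{k\ge0}\beta_k|H_{kj}-m_j| .
\]
Choose $l\ge1$ with $H_{lj}=m_j$. From $H=I+MH$ we get $m_j\ge\sum_{k\ge1}M_{lk}H_{kj}$, that is,
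\[
\sum_{k\ge1}M_{lk}(H_{kj}-m_j)\le M_{l0}\,m_j .
\]
Therefore $\sum_{k\ge0}\beta_k|H_{kj}-m_j|\le(1+\Lambda^2)\beta_0m_j$. The row sums of the $n\times n$ matrix $M$ are at most $1-\beta_0/\Lambda$, so $\sum_jm_j\le\sum_jH_{1j}\le\Lambda/\beta_0$. This proves $|r|\le2\Lambda^2(1+\Lambda^2)\|h\|_\infty\le4\Lambda^4\|h\|_\infty$.

Since $|\zeta(h)|\le2\sqrt n\|h\|_\infty$, the function $\Phi(\zeta(h))f$ and its derivative $\partial(\Phi(\zeta(h))f)$ are integrable. The integral of the derivative therefore vanishes, which is \eqref{eq:stein}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

It suffices to treat $m\ge d+1$. Let $\B=C^m(B)$. Define $Ah(x)=\int p(x,y)h(y)\rho_T(dy)$. Then $A:L^2(\rho_T)\to L^2(\rho_0)$ is a contraction and $S=A^*A$.

\paragraph{Step 1: moment bounds} Apply \eqref{eq:stein} first with $\Phi(z)=z$, and then with $h=1$ and $\Phi=1$. Using \eqref{eq:basic}, we get
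\begin{equation}\label{eq:moments}
\E\,\zeta(h)^2\le(1+8\Lambda^4)\|h\|_\infty^2,\qquad\E\sum_ia_i\le4\Lambda^4 .
\end{equation}
The first bound also holds for $\omega_0$ and $\omega_T$.

Every element of the unit ball of $\B$ extends to a periodic $C^m$ function on a larger cube, with Fourier coefficients bounded by $C(1+\|l\|)^{-m}$, $l\in\mathbb Z^d$. These bounds are summable. Applying the moment bound to each Fourier mode shows that $\zeta$, $\omega_0$ and $\omega_T$ are $O_P(1)$ in the dual space $\B^*$.

\paragraph{Step 2: linearization} Write $\widehat g=\varepsilon g^\star e^{\widehat\eta}$, with $\widehat\eta=\Pi\log(\widehat g/g^\star)$ and a random $\varepsilon>0$. Since $\widehat g\le\Lambda n^{-1}\sum_ia_i$ on $B$, \eqref{eq:moments} gives $\varepsilon=O_P(1/n)$. By \eqref{eq:estimator} and \eqref{eq:basic}, we have $\widehat\eta=\mathcal T(\widehat\eta,\widehat\rho_0,\nu,\varepsilon)$, where
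\[
\mathcal T(\eta,\alpha,\beta,\varepsilon)(y)=\log\alpha\Bigl(x\mapsto\frac{q_T(x,y)}{\varepsilon+\beta\bigl(q_T(x,\cdot)e^{-\eta}/g^\star\bigr)}\Bigr)-\log g^\star(y).
\]
The map $\mathcal T$ is composed of bounded bilinear maps and of the exponential, reciprocal and logarithm in the Banach algebra $\B$. It is therefore a smooth $\B$-valued map on an open subset of $\B\times\B^*\times\B^*\times\R$ that contains $\B\times\{(\rho_0,\rho_T,0)\}$.

The function $\widehat g$ is a positive mixture of the functions $q_T(x,\cdot)$, $x\in B$. Hence $\widehat\eta$ is bounded in $C^{m+1}(B)$ by a deterministic constant, and it stays in a fixed compact subset of $\Pi\B$. By Step 1 and continuity, $\widehat\eta-\mathcal T(\widehat\eta,\rho_0,\rho_T,0)\to0$ in probability. The only solution of $\eta=\mathcal T(\eta,\rho_0,\rho_T,0)$ in $\Pi\B$ is zero, by uniqueness of $g^\star$. Compactness gives $\|\widehat\eta\|_\B\to0$ in probability.

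For a signed measure $\omega$, write $\omega p$ and $\omega k$ for the functions $y\mapsto\omega(p(\cdot,y))$ and $y\mapsto\omega(k(\cdot,y))$. Taylor's formula at $(0,\rho_0,\rho_T,0)$ gives, in $\B$,
\[
\widehat\eta=S\widehat\eta+n^{-1/2}(\omega_0p-\omega_Tk-\zeta k)+O_P\bigl(\|\widehat\eta\|_\B^2+n^{-1}\bigr).
\]
The operator $S$ is compact on $\B$ and commutes with $\Pi$. Since $k>0$, the maximum principle shows that its only fixed points are constants. By the Fredholm alternative, $J=(I-S)^{-1}\Pi$ is bounded on $\B$. Absorbing the quadratic term gives $\|\widehat\eta\|_\B=O_P(n^{-1/2})$.

The same argument applies to $\bar\eta=\Pi\log(\bar g/g^\star)$, with $\zeta=0$ and $\varepsilon=0$. Thus
\begin{equation}\label{eq:expansion}
\sqrt n\,\bar\eta=J(\omega_0p-\omega_Tk)+o_P(1),\qquad\sqrt n(\widehat\eta-\bar\eta)=-J(\zeta k)+o_P(1).
\end{equation}

\paragraph{Step 3: normality} We use the Stein--Tikhomirov method. Let $h$ be smooth. By Steps 1 and 2,
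\begin{equation}\label{eq:rows}
\sum_jU_{ij}h_j=\frac{\nu\bigl(q_T(X_i,\cdot)\,h\,e^{-\widehat\eta}/g^\star\bigr)}{\varepsilon+\nu\bigl(q_T(X_i,\cdot)\,e^{-\widehat\eta}/g^\star\bigr)}=Ah(X_i)+o_P(1)\|h\|_\B,
\end{equation}
uniformly in $i$ and $h$. Hence $v_n\to v:=\langle h,(I-S)h\rangle$ in probability, and so in $L^1$.

Let $\chi(\theta)=\E_\xi e^{\mathrm i\theta\zeta(h)}$. Identity \eqref{eq:stein} with $\Phi(z)=e^{\mathrm i\theta z}$ gives
\[
|\chi'(\theta)+v\theta\chi(\theta)|\le|\theta|\,\E_\xi|v_n-v|+4\Lambda^4\|h\|_\infty n^{-1/2}.
\]
Integrating the derivative of $e^{v\theta^2/2}\chi(\theta)$ shows that $\chi(\theta)\to e^{-v\theta^2/2}$ in probability.

Now $\zeta(h)$ is linear in $h$, while $\omega_0$ and $\omega_T$ depend only on the data. So $(\omega_0,\omega_T,\zeta)$, tested on finitely many smooth functions, converges to three independent centered Gaussian processes. Their variances are
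\begin{equation}\label{eq:variances}
\Var_{\rho_0}(h),\qquad\Var_{\rho_T}(h),\qquad\langle h,(I-S)h\rangle .
\end{equation}
The functions $\omega_0p$, $\omega_Tk$ and $\zeta k$ are $O_P(1)$ in $C^{m+1}(B)$, hence tight in $\B$. With \eqref{eq:expansion}, this proves the convergence in (i).

For $h\in L^2_0(\rho_T)$, put $\widetilde h=(I-S)^{-1}h$. The inner products of $h$ with the two leading terms in \eqref{eq:expansion} are
\begin{equation}\label{eq:tested}
\omega_0(A\widetilde h)-\omega_T(S\widetilde h)\qquad\text{and}\qquad-\zeta(S\widetilde h).
\end{equation}
By \eqref{eq:variances}, their limiting variances are $\langle\widetilde h,(S+S^2)\widetilde h\rangle$ and $\langle\widetilde h,S^2(I-S)\widetilde h\rangle$. This identifies the covariance operators.

\paragraph{Step 4: efficiency} For $L\in\B^*$, put $\psi(x)=L(Jp(x,\cdot))$. This function is smooth, and $\rho_0(\psi)=L(J1)=0$. Applying $L$ to the leading terms in \eqref{eq:expansion} gives $\omega_0(\psi)-\omega_T(A^*\psi)$ and $-\zeta(A^*\psi)$. With $S_0=AA^*$, we get
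\[
\Var L(Z)=\rho_0\bigl(\psi\,(I+S_0)\psi\bigr),\qquad\Var L(Z')=\rho_0\bigl(\psi\,S_0(I-S_0)\psi\bigr).
\]
The spectrum of $S_0$ lies in $[0,1]$. On this interval $\lambda(1-\lambda)/(1+\lambda)$ has maximum $3-2\sqrt2$, attained at $\lambda=\sqrt2-1$. This proves the inequality in (ii).

For sharpness, take the Gaussian kernel in dimension one and let $\rho_0=\rho_T$ be uniform on $\{0,1\}$. Then $\lambda_1=\tanh^2(1/(4T))$, which equals $\sqrt2-1$ for a suitable $T$. Equality holds for $L=\langle h,\cdot\rangle$, where $h$ is the corresponding eigenfunction.

For (iii), put $h=(f_1-\vartheta^\star f_0)/\bigl(g^\star\rho_T(f_0/g^\star)\bigr)$, which is smooth and centered. For $(g,\eta)=(\bar g,\bar\eta)$ or $(\widehat g,\widehat\eta)$, Steps 1 and 2 give
\[
\sqrt n\bigl(\vartheta(g)-\vartheta^\star\bigr)=\omega_T(h)-\langle h,\sqrt n\,\eta\rangle+o_P(1).
\]
By \eqref{eq:tested} and $h+S\widetilde h=\widetilde h$, the leading term for $\bar g$ is $\omega_T(\widetilde h)-\omega_0(A\widetilde h)$. Its variance is $\langle\widetilde h,(I+S)\widetilde h\rangle$. For $\widehat g$ there is the additional term $\zeta(S\widetilde h)$, which is asymptotically independent with limiting variance $\langle\widetilde h,S^2(I-S)\widetilde h\rangle$. The maximum of $\lambda^2(1-\lambda)/(1+\lambda)$ on $[0,1]$ is $(5\sqrt5-11)/2$, attained at $(\sqrt5-1)/2$. This proves (iii).

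\paragraph{Step 5: relative entropy} Let $\gamma=\widehat\eta-\bar\eta$. Then
\[
\KL(\bar P\|P^{\widehat g})=\frac1n\sum_i\Bigl(\log\sum_j\bar U_{ij}e^{-\gamma(Y_j)}+\sum_j\bar U_{ij}\gamma(Y_j)\Bigr).
\]
Each summand is half the variance of $\gamma$ under row $i$ of $\bar U$, up to $O(\|\gamma\|_\infty^3)$. Relation \eqref{eq:rows} also holds for $\bar U$, with $\widehat\rho_T$, $\bar\eta$ and $0$ in place of $\nu$, $\widehat\eta$ and $\varepsilon$. Since $\|\gamma\|_\B=O_P(n^{-1/2})$,
\[
n\,\KL(\bar P\|P^{\widehat g})=\tfrac n2\langle\gamma,(I-S)\gamma\rangle+o_P(1)\ \to\ \tfrac12\langle Z',(I-S)Z'\rangle
\]
in distribution. By (i), the field $(I-S)^{1/2}Z'$ has covariance $S^2$ on $L^2_0(\rho_T)$. This gives (iv).\qed

\end{document}
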